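# Optimal Scales and Zero Points: Fast Algorithms and Conditionally Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of fitting a $K$-level uniform quantizer to $N$ scalar datapoints $\mathbf w$ under squared error, with $d=1$ free parameter (the scale) or $d=2$ (the scale and the zero point). Call a solution $\epsilon$-accurate if its loss is at most $(1+\epsilon)\mathrm{OPT}+\epsilon\|\mathbf w\|^2/K^2$. For integer data, such a solution can be found in time

$$\tilde{\mathcal O}\big(N+K\min\{N,\epsilon^{-1/2}\}^{d}\big),$$

using randomization when $d=2$ and $\epsilon>0$. To our knowledge, only the $\tilde{\mathcal O}(NK)$ bound for $d=1$ was known.

We also give a matching reduction. When $N$ and $1/\epsilon$ are powers of $K$, any polynomial improvement over $K\min\{N,\epsilon^{-1/2}\}^d$ gives an exponential improvement over exhaustive search for Boolean polynomial inequalities of nearly linear degree, and hence for $\mathrm{ACC}^0$ satisfiability. Unless that is possible, our exponents are optimal, and so is the exponent of the classical breakpoint sweep, already for the standard integer codebook.

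## 1. Introduction

A neural network is usually deployed by rounding each of its tensors to a small grid. The grid is fixed by the hardware, and what remains to be chosen is how to stretch and shift it. This choice is mostly made by rules of thumb or by grid search. We ask how much computation a guarantee of optimality requires.

Given data $\mathbf w=(w_1,\dots,w_N)$ and a codebook $\mathcal C$ with $K\ge2$ entries, we consider

$$\mathrm{OPT}=\min_{\alpha\ge0,\ \beta}\ \mathrm{Loss}(\alpha,\beta),\qquad \mathrm{Loss}(\alpha,\beta)=\min_{\mathbf z\in\mathcal C^N}\sum_{i=1}^N(w_i-\beta-\alpha z_i)^2. \tag{1}$$

For $d=1$ we fix $\beta=0$. For $d=2$ the offset $\beta$, or equivalently a real zero point, is free. A codebook is *uniform* if it consists of $K$ consecutive integers including $0$, as in INT4 or INT8.

Idelbayev et al. [1] solved the case $d=1$ for every codebook in $\mathcal O(NK\log K)$ time after sorting, by visiting all scales at which an assignment changes. This leaves three questions. Is the product $NK$ necessary? What does a zero point cost? How much is saved by allowing a small error?

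For $0\le\epsilon\le1$, we call a solution **$\epsilon$-accurate** if

$$\mathrm{Loss}\le(1+\epsilon)\,\mathrm{OPT}+\epsilon\|\mathbf w\|^2/K^2. \tag{2}$$

Here $\|\mathbf w\|^2/K^2$ is the noise level predicted, up to a constant, by the rule of 6 dB per bit. Data and codebook entries are integers of magnitude at most $U$. The notation $\tilde{\mathcal O}$ hides powers of $\log(NKU)$ and, for $\epsilon>0$, of $\log(1/\epsilon)$. Solutions are reported as rationals of polylogarithmic length. Randomized algorithms succeed with probability at least $2/3$.

**Theorem 1.** *Problem (1) can be solved in the following times.*

| Problem | Exact | $\epsilon$-accurate | Loss $\le(1+\epsilon)\mathrm{OPT}$ |
|---|---|---|---|
| $d=1$ | $\tilde{\mathcal O}(NK)$, by [1] | $\tilde{\mathcal O}(N+K/\sqrt\epsilon)$ | $\tilde{\mathcal O}(N+K/\epsilon)$ |
| $d=2$ | $\tilde{\mathcal O}(N^2K)$ | $\tilde{\mathcal O}(N+K/\epsilon)$ | $\tilde{\mathcal O}(N+K/\epsilon^{3/2})$ |

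*The first two entries for $d=1$ hold for every codebook, and the others for uniform codebooks. The two approximation algorithms for $d=2$ are randomized. The $\epsilon$-accurate algorithm for $d=1$ makes one pass over unsorted data and uses $\tilde{\mathcal O}(K/\sqrt\epsilon)$ memory.*

Our time lower bound starts from a problem we call POLYSAT. Its input is a multilinear integer polynomial $F$ in $n$ variables, of degree at most $k=\lfloor n/\log^4n\rfloor$, with coefficients of magnitude at most $2^k$. It asks whether $F(\mathbf x)\ge0$ for some $\mathbf x\in\{0,1\}^n$. The input has size $2^{o(n)}$, and exhaustive search takes time $2^{n+o(n)}$.

**Theorem 2.** *Fix $d\in\{1,2\}$, $\gamma>0$ and $0<\delta\le1$. Consider the codebooks $\{0,\dots,K-1\}$ with $K$ a power of two, and $N\le K^\gamma$ nonnegative datapoints of $\mathcal O(\log K)$ bits. If a randomized algorithm finds a $K^{-2\gamma}$-accurate solution in time $\mathcal O(K^{1+d\gamma-\delta})$, then POLYSAT has a randomized $\mathcal O(2^{(1-\delta')n})$ algorithm for every $\delta'<\delta/(1+d\gamma)$.*

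Allowing more datapoints or a smaller error only makes the problem harder. Thus, *if POLYSAT needs time $2^{n-o(n)}$*, the first two columns of Theorem 1 have optimal exponents whenever $N$ and $1/\epsilon$ are fixed powers of $K$, with the cheaper column used and apart from the additive cost of reading the data. In particular, exact solutions then need time $(NK)^{1-o(1)}$ and $(N^2K)^{1-o(1)}$. Signed integer codebooks are covered too, since nonnegative data never use negative entries when $\beta=0$.

The same construction gives a bound that needs no assumption.

**Theorem 3.** *Fix $\gamma>0$ and let $\epsilon=K^{-2\gamma}$. On the inputs of Theorem 2 with $d=1$, given in arbitrary order, a randomized $\epsilon$-accurate algorithm with $p$ passes and $S$ bits of memory has $pS=\Omega(\epsilon^{-1/2})$.*

Sections 3–4 prove Theorem 1, and section 5 proves Theorems 2 and 3.

## 2. Related work

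Exact sweeps over the scale appear in noncoherent detection [2], network compression [1] and vector search [3]. Amboage et al. [4] extend the sweep to a layer's output error. The fastest exact method we know for uniform codebooks is by Wei et al. [5], who reach $\mathcal O(NK)$ time on a real RAM with floor. They also prove an $\Omega(N\log N)$ bound for algebraic computation trees with a fixed codebook, which does not address the dependence on $K$.

Histograms are common in calibration, and Ben-Basat et al. [6] analyze one for adaptive stochastic quantization. Scoring all alignments by a convolution goes back to Fischer and Paterson [7]. We combine these devices with an error bound that is quadratic in the bin width for arbitrary data.

### 2.1. Optimization of the zero point

The zero point is usually set from the extreme values of the data [8]. Lin et al. [9] optimize it exactly for a given scale and search over a grid of scales. They also restrict it, heuristically, to a short interval; Lemma 3.2 is a rigorous statement of this kind. Enumerating the whole arrangement of breakpoint lines in the $(\alpha,\beta)$-plane takes $\tilde{\mathcal O}(N^2K^2)$ time. Without clipping, the problem is least squares period estimation, for which McKilliam and Clarkson [10] give an exact lattice search over a prescribed range of periods.

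### 2.2. Hardness and the choice of assumption

Lagarias [11] proved that simultaneous Diophantine approximation is NP-hard, and we borrow the idea of encoding choices with primes. The main new difficulty is to make the loss of $N$ unweighted datapoints flat, to relative precision about $N^{-2}$, across almost $N^dK$ candidate solutions.

Tight lower bounds have traditionally assumed the 3SUM hypothesis or the strong exponential time hypothesis. The former has been refuted [12], and recent subexponential algorithms for satisfiability with fixed clause width refute the latter (see [13]). We use neither.

POLYSAT is much more expressive than satisfiability with fixed clause width. A polynomial-size $\mathrm{ACC}^0$ circuit can be converted, in quasipolynomial time, into a function of one integer polynomial $F_0$ with polylogarithmic degree and quasipolynomial coefficients [14, 15]. Its satisfiability is decided by testing $-(F_0-v)^2\ge0$ for each accepting value $v$. The conclusion of Theorem 2 would therefore save a fixed exponential factor for all depths and moduli at once, whereas the algorithm of Williams [15] saves $2^{n^c}$ with $c<1$ depending on the circuit class. We know of no $\mathcal O(2^{(1-\delta')n})$ algorithm for POLYSAT, but its absence is an assumption.

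## 3. Characterization of near-optimal solutions

### 3.1. Stability of the assignments

Let $\beta=0$, and let $\mathrm{rnd}(x)$ be the entry of $\mathcal C$ nearest to $x$, with ties broken upward. Take any $L$ such that

$$E(\alpha,\mathbf z)=\|\mathbf w-\alpha\mathbf z\|^2-L$$

is nonnegative for all $\alpha\ge0$ and $\mathbf z\in\mathcal C^N$. Then $L\le\|\mathbf w\|^2$, so $\|\alpha\mathbf z\|^2\le4\|\mathbf w\|^2+2E(\alpha,\mathbf z)$. We also have

$$E((1+t)\alpha,\mathbf z)+E((1-t)\alpha,\mathbf z)=2E(\alpha,\mathbf z)+2t^2\|\alpha\mathbf z\|^2 .$$

Dropping the second term on the left gives

$$E((1+t)\alpha,\mathbf z)\le3E(\alpha,\mathbf z)+8t^2\|\mathbf w\|^2\qquad(|t|\le1/2). \tag{3}$$

This controls the effect of rounding perturbed data.

**Lemma 3.1.** *Let $\alpha>0$, $z_i=\mathrm{rnd}(w_i/\alpha)$ and $\tilde z_i=\mathrm{rnd}((1+t_i)w_i/\alpha)$, where $|t_i|\le t\le1/3$. Then*

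$$E(\alpha,\tilde{\mathbf z})\le18E(\alpha,\mathbf z)+124t^2\|\mathbf w\|^2. \tag{4}$$

*If $\mathcal C$ is uniform and $tK\le1/40$, then also*

$$\|\mathbf w-\alpha\tilde{\mathbf z}\|^2\le(1+20tK)\|\mathbf w-\alpha\mathbf z\|^2. \tag{5}$$

*Proof.* Let $\mathbf z^\pm$ be the rounding at $\alpha^\pm=\alpha/(1\pm t)$. We apply (3), the optimality of $\mathbf z^\pm$ at $\alpha^\pm$, and (3) again:

$$E(\alpha,\mathbf z^\pm)\le3E(\alpha^\pm,\mathbf z)+8t^2\|\mathbf w\|^2\le9E(\alpha,\mathbf z)+62t^2\|\mathbf w\|^2 .$$

Each $\tilde z_i$ lies between $z_i^-$ and $z_i^+$, so its squared error at $\alpha$ is at most the larger of theirs. The smaller of theirs is at least that of $z_i$. Hence $E(\alpha,\tilde{\mathbf z})\le E(\alpha,\mathbf z^+)+E(\alpha,\mathbf z^-)-E(\alpha,\mathbf z)$, which gives (4).

For (5), put $x=w_i/\alpha$. If $\tilde z_i\ne z_i$, a midpoint of $\mathcal C$ lies between $x$ and $(1+t_i)x$. Then $|x|\le2K$, and these two numbers differ by at most $2tK$. So $|x-z_i|\ge\frac12-2tK$ and $|x-\tilde z_i|\le\frac12+2tK$. The squared ratio is at most $1+20tK$. □

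### 3.2. Optimal clipping range

For $d=2$ we may take $\mathcal C=\{0,\dots,M\}$, where $M=K-1$. We assume the data are sorted and not all equal, and write $\bar w$ for their mean. Let

$$F_-(x)=\sum_i(x-w_i)_+,\qquad F_+(x)=\sum_i(w_i-x)_+ .$$

Moving the grid by one full step removes its lowest level and adds a new highest one. Comparing the errors of the affected points gives, with $x=\beta+\alpha/2$,

$$\mathrm{Loss}(\alpha,\beta+\alpha)-\mathrm{Loss}(\alpha,\beta)=2\alpha\,[F_-(x)-F_+(x+M\alpha)]. \tag{6}$$

**Lemma 3.2.** *In $\tilde{\mathcal O}(N)$ time one can compute a continuous, nonincreasing, piecewise linear function $l(\alpha)$ with $\mathcal O(N)$ pieces such that $u(\alpha)=l(\alpha)+M\alpha$ is nondecreasing and the following holds. If $|\beta-l(\alpha)|\le\alpha/2$, then $\beta$ minimizes $\mathrm{Loss}(\alpha,\cdot)$ over $\beta+\alpha\mathbb Z$.*

*Proof.* Let $v$ decrease from $F_-(\bar w)=F_+(\bar w)$ towards $0$. Then $l=F_-^{-1}(v)$ decreases from $\bar w$ to $w_1$, and $u=F_+^{-1}(v)$ increases from $\bar w$ to $w_N$. Both are piecewise linear with $\mathcal O(N)$ pieces. Reparametrize by $\alpha=(u-l)/M$, and put $l=w_1$ once $M\alpha\ge w_N-w_1$. The bracket in (6) is nondecreasing in $x$ and vanishes at $x=l(\alpha)$, which proves the last claim. □

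The two monotonicity properties imply that $l$ is $M$-Lipschitz.

### 3.3. Optimal solution

By Lemma 3.2 we can fix an optimum for $d=2$ with

$$|\beta^*-l(\alpha^*)|\le\alpha^*/2. \tag{7}$$

Two levels fit nonconstant data better than one. So $\alpha^*>0$, the rounding $\mathbf z^*$ is nonconstant, and $(\alpha^*,\beta^*)$ is the least squares fit to $\mathbf z^*$. Both parameters are therefore ratios of integers bounded by $(NKU)^{\mathcal O(1)}$. The residuals $e_i=w_i-\beta^*-\alpha^*z_i^*$ satisfy

$$\sum_ie_i=0,\qquad\sum_iz_i^*e_i=0. \tag{8}$$

## 4. Algorithms

Each algorithm generates candidate assignments, refits the parameters to each by least squares with $\alpha\ge0$, and returns the best. Every candidate is feasible, so it suffices to show that one of them is good.

### 4.1. Exact algorithm with a zero point

Among the indices with $z_i^*\ge1$, let $p$ have the smallest residual. Nearest rounding and (8) give $-\alpha^*/2\le e_p\le0$. Increasing $\beta^*$ by $e_p+\alpha^*/2$ places a midpoint on $w_p$ and changes no assignment. Therefore

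$$z_i^*=\mathrm{clip}_{[0,M]}\big(z_p^*+\lfloor(w_i-w_p)/\alpha^*\rfloor\big). \tag{9}$$

Let $y_0(\alpha)=\lfloor(w_p-l(\alpha))/\alpha\rfloor$. Since $z_p^*=(w_p-\beta^*-e_p)/\alpha^*$, inequality (7) shows that $z_p^*$ is $y_0(\alpha^*)$ or $y_0(\alpha^*)+1$.

We try every $p$ and sweep over $\alpha>0$. We track $y_0$ and all $y_i=\lfloor(w_i-w_p)/\alpha\rfloor$, each clipped to $[-K,K]$. At every breakpoint, and between consecutive breakpoints, we score the two assignments given by (9).

**Implementation details and runtime.** Each $y_i$ with $i\ge1$ changes $\mathcal O(K)$ times. The value $y_0$ is monotone on each piece of $l$, so it changes $\mathcal O(NK)$ times. We keep a balanced tree indexed by the value of $y_i$, storing sums of $1,y_i,y_i^2,w_i$ and $w_iy_i$. It supports an update, or a least squares fit for any clipping range, in $\mathcal O(\log K)$ operations. The total time is $\tilde{\mathcal O}(N^2K)$.

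### 4.2. Scoring all scales at once

Let $d=1$ and $h\le1/(10K)$. Choose short rationals $\lambda_s$ with $|\ln\lambda_s-sh|\le h/10$. Bin $(\pm,s)$ holds the datapoints of that sign with $\lambda_s\le|w_i|<\lambda_{s+1}$. Candidate $\mathbf z^{(j)}$ assigns this whole bin to $\zeta^\pm_{s-j}=\mathrm{rnd}(\pm\lambda_{s-j})$, and assigns zeros to $\mathrm{rnd}(0)$.

**Algorithm 1.** Scale selection from a histogram.

1. Compute the count $n_s^\pm$ and the sum $\Sigma_s^\pm$ of each bin, and the number $n^0$ of zeros.
2. For all $j$, compute by fast convolution
$$\langle\mathbf w,\mathbf z^{(j)}\rangle=\sum_{\pm,s}\Sigma_s^\pm\zeta^\pm_{s-j},\qquad\|\mathbf z^{(j)}\|^2=n^0\,\mathrm{rnd}(0)^2+\sum_{\pm,s}n_s^\pm(\zeta^\pm_{s-j})^2 .$$
3. Refit each candidate with $\alpha=\langle\mathbf w,\mathbf z^{(j)}\rangle_+/\|\mathbf z^{(j)}\|^2$, or $\alpha=0$ if $\mathbf z^{(j)}=\mathbf 0$. Return the best scale.

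If $\mathrm{OPT}=\|\mathbf w\|^2$, every refitted candidate is optimal. Otherwise $\alpha^*=\langle\mathbf w,\mathbf z^*\rangle/\|\mathbf z^*\|^2$ lies between $1/(NU^2)$ and $NU^2$. So $\tilde{\mathcal O}(1/h)$ values of $s$ and $j$ suffice. The convolutions are exact integer computations. The algorithm takes one pass, $\tilde{\mathcal O}(N+1/h)$ time and $\tilde{\mathcal O}(1/h)$ memory.

If $\lambda_j\le\alpha^*<\lambda_{j+1}$, then $\mathbf z^{(j)}$ has the form in Lemma 3.1, with $\alpha=\alpha^*$ and $t=2h$. Take $L=\mathrm{OPT}$. For $h=\sqrt\epsilon/(25K)$, inequality (4) bounds the excess loss by $\epsilon\|\mathbf w\|^2/K^2$. For a uniform codebook and $h=\epsilon/(80K)$, inequality (5) bounds the loss by $(1+\epsilon)\mathrm{OPT}$.

### 4.3. Adding the zero point

We guess the position of one level, move it to the origin, and use Lemma 3.2 to choose the clipping range.

**Guessing a level.** Let $\varrho^2=\mathrm{OPT}/N$, and let $\sigma_w^2\ge\varrho^2$ be the variance of the data. By Markov's inequality, with probability at least $7/9$ a random datapoint is within $3\varrho$ of an optimal level and within $3\sigma_w$ of $\bar w$. By (8), $\bar w$ is an average of optimal levels, so it is within $\alpha^*/2$ of one.

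We use both $\bar w$ and the random datapoint as pivots. Around each pivot we try the origins $\beta_0=\text{pivot}+i2^b$. Here $|i|\le\lceil20/\sqrt\epsilon\rceil$ and $|b|=\mathcal O(\log(NKU/\epsilon))$, so there are $\tilde{\mathcal O}(\epsilon^{-1/2})$ origins.

The distance from a pivot to an optimal level is zero or is polynomially bounded from both sides (sec. 3.3). Some origin thus reproduces this distance with relative error at most $\sqrt\epsilon/20$. Using the pivot nearer to a level, we obtain an origin whose distance $\Delta$ from an optimal level satisfies

$$\Delta\le\alpha^*/2,\qquad N\Delta^2\le\tfrac{9}{400}\,\epsilon\,\mathrm{OPT},\qquad|\beta_0-\bar w|\le9\sigma_w. \tag{10}$$

**Candidates.** Subtract $\beta_0$ from the data and from $l$ and $u$. For each $j$, take all integers $a\in[-M,0]$ with $|a-l(\lambda_j)/\lambda_j|\le2$. Score the candidate $\mathbf z^{(j)}$ of Algorithm 1 for the codebook $\{a,\dots,a+M\}$.

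Consider the origin in (10). After a shift by $\Delta$, the optimal levels become $\alpha^*\{a^*,\dots,a^*+M\}$ with $-M\le a^*\le0$. By (8), this grid has loss at most $\mathrm{OPT}+N\Delta^2$. By (7), $|l(\alpha^*)-a^*\alpha^*|\le\alpha^*$. If $\lambda_j\le\alpha^*<\lambda_{j+1}$, then

$$|l(\lambda_j)-a^*\lambda_j|\le\alpha^*+2M(\alpha^*-\lambda_j)\le2\lambda_j,$$

so the pair $(j,a^*)$ is tried.

The shifted data have squared norm at most $82N\sigma_w^2$, and $N\sigma_w^2$ is at most the original $\|\mathbf w\|^2$. Apply Lemma 3.1 with $L=\mathrm{OPT}$. For a small absolute constant $c$, the choice $h=c\sqrt\epsilon/K$ gives (2), and $h=c\epsilon/K$ gives loss at most $(1+\epsilon)\mathrm{OPT}$.

**Implementation details and runtime.** We sort the data once and store prefix sums. Each origin's histogram then takes $\tilde{\mathcal O}(1/h)$ time.

Call bin $(\pm,s)$ *inner* for $j$ if $\pm\lambda_s\in[l(\lambda_j),u(\lambda_j)]$. We first compute the sums of Algorithm 1 over inner bins, rounding to $\mathbb Z$ without clipping. Since $l$ and $u$ are monotone, these are differences of convolutions restricted to $s\le s(j)$, with $s(j)$ monotone.

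Such restricted convolutions are computed by a standard recursion. Splitting at the middle value of $j$ leaves one full rectangle of pairs $(s,j)$, which is an ordinary convolution, and two subproblems with disjoint ranges of both indices. There are logarithmically many levels, so the cost is $\tilde{\mathcal O}(1/h)$.

It remains to correct for clipping. For a tried value of $a$, inner bins round into $[a-3,a+M+3]$, and all other bins have clipped codes within $3$ of $a$ or $a+M$. The corrections therefore concern $\mathcal O(1)$ runs of consecutive bins, with constant old and new codes on each run. Binary search and prefix sums handle them.

The total time is $\tilde{\mathcal O}(N+\epsilon^{-1/2}/h)$. This completes the proof of Theorem 1. □

## 5. Lower bounds

From now on $\mathcal C=\{0,\dots,K-1\}$. We call the points of

$$\Gamma=\beta+\alpha(\mathbb Z+\tfrac12)$$

*thresholds*. We first build data whose loss is nearly a constant, minus prescribed rewards collected at the thresholds. We then place the rewards so that they evaluate a polynomial.

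### 5.1. Data with a prescribed loss

Let $\rho$ be the density of a sum of $r$ independent uniform variables on $[-\frac12,\frac12]$. This spline is symmetric, unimodal and supported on $[-r/2,r/2]$. Fix $r\ge12$ so large that $\max\rho\le1/10$, and put $c=\rho(2)/10$. Constants below may depend on $r$.

**Lemma 5.1.** *Let $R$ be a sufficiently large integer, and take integers $D\ge R^2$, $K\ge D^3$ and $H\ge R^{2r}$. Let $g=g_1+\dots+g_R$. Suppose each $g_i$ is $C^2$, is supported within distance $1$ of an integer $\bar x_i\in[r,K/2]$, and satisfies $0\le g_i\le D^{-2}$ and $|g_i''|\le c$. Put*

$$J=R+r+3,\qquad\eta=\frac1{100rD},\qquad G(\alpha,\beta)=2\alpha\sum_{x\in\Gamma}g(x).$$

*There are datasets indexed by $s=0,\dots,2J$, each with $JH$ points in $[0,K-1]$, numbers $L_s$, and $\tau=\mathcal O(RD^{-r}+R^rH^{-2})$ such that:*

1. *For all $s$ and $\beta$, we have $\mathrm{Loss}_s(\alpha,\beta)/H\ge L_s-G(\alpha,\beta)-\tau$ if $|\alpha-1|\le1/(2D)$, and $\mathrm{Loss}_s(\alpha,\beta)/H\ge L_s$ otherwise.*
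2. *If $|\alpha-1|\le\eta$ and $|\beta|\le1/40$, then $\mathrm{Loss}_s(\alpha,\beta)/H\le L_s-G(\alpha,\beta)+\tau$ for some $s$.*

*Proof.* Write $\theta=\alpha-1$ and $\psi(x)=\mathrm{dist}(x,\beta+\alpha\mathbb Z)^2$. We call the parameter range in part 2 the *window*.

**Step 1: rewards and background.** As a distribution, $\psi''=2-2\alpha\sum_{x\in\Gamma}\delta_x$. So every compactly supported $C^2$ function $f$ satisfies

$$\int\psi f''=2\int f-2\alpha\sum_{x\in\Gamma}f(x). \tag{11}$$

Adding $f''$ to a density thus creates rewards. To keep the density nonnegative we add copies of $\rho$, whose loss we compute by the classical Fourier analysis of quantization noise [16]. We have

$$\psi(x)=\frac{\alpha^2}{12}+\alpha^2\sum_{j\ge1}\frac{(-1)^j}{\pi^2j^2}\cos\frac{2\pi j(x-\beta)}\alpha,\qquad\left|\frac{\sin(\pi j/\alpha)}{\pi j/\alpha}\right|\le|\theta| .$$

The Fourier transform of $\rho$ at $j/\alpha$ is the $r$-th power of this ratio. Hence, for every center $\bar x$,

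$$\left|\int\psi(x)\rho(x-\bar x)\,dx-\frac{\alpha^2}{12}\right|\le\frac{\alpha^2|\theta|^r}6. \tag{12}$$

For $1\le\alpha\le3/2$, this makes the integral at least $\alpha/12$.

For $\alpha\ge3/2$, the integral is at least $1/8$. Indeed, unimodality bounds the $\alpha$-periodization of $\rho$ by $1/\alpha+\max\rho<0.77$. A probability density with this bound has second moment at least $1/(12\cdot0.77^2)>1/8$.

**Step 2: cancelling the trend.** We will use $J$ splines, and must cancel their contribution $J\alpha^2/12$. Let $A>0$ be a small rational constant. Put $c_0=J/12-2(r+1)A\ge J/24$ and

$$\Phi(\theta)=\frac{J(1+\theta)}{24}-\frac{c_0}{2(1+\theta)},\qquad\text{so that}\qquad\frac{J\alpha^2}{12}-2\alpha\Phi(\theta)=c_0. \tag{13}$$

For $|\theta|\le1/2$, Taylor expansion gives

$$\Phi(\theta)=(r+1)A+\Pi(\theta)+\mathcal O(J|\theta|^{r+1}),\qquad\Pi(\theta)=\sum_{j=1}^ra_j\theta^j .$$

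Here $|a_j|\le J/12$, so $|\Pi(\theta)|\le J|\theta|/6$. For $0\le i\le r$ define

$$\pi_i(e)=\sum_{j=\max(i,1)}^r\frac{(-1)^{j-i}\binom ji\,a_j}{j!\,D^j}\,e^j .$$

The formula for the $j$-th finite difference of $e^j$ shows that

$$\sum_{i=0}^r\pi_i(e+iD\theta)=\Pi(\theta)\quad\text{for all }e,\theta. \tag{14}$$

Fix a piecewise polynomial $C^2$ cutoff $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $b_i=(i+1)D+\frac12$, and define

$$f_i(b_i+e)=A\chi(16e)+\pi_i(e)\chi(8e),\qquad W=\sum_{i=0}^r\sum_{x\in\Gamma}f_i(x).$$

The coefficients of $\pi_i$ are $\mathcal O(J/D)=\mathcal O(1/R)$. So $|f_i''|\le c$ when $A$ is small and $R$ is large. We claim that

$$W\le(r+1)A+\Pi(\theta)\quad\text{if }|\theta|\le\tfrac1{2D},\text{ with equality in the window}, \tag{15}$$

$$W\le(r+1)A+\frac J{24rD}\quad\text{if }\alpha>\tfrac12. \tag{16}$$

For $\alpha>1/2$, the support of each $f_i$ contains at most one threshold. If some $b_i$ has no threshold within $1/8$, then $W\le rA+\mathcal O(J/D)$, and both inequalities follow.

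Otherwise there are thresholds $b_i+e_i$ with all $|e_i|\le1/8$. Their consecutive differences are multiples of $\alpha$ in $[D-\frac14,D+\frac14]$, so they are equal. Thus $e_i=e_0+iD\theta'$ with $|\theta'|\le1/(4rD)$. By (14), $W\le(r+1)A+\Pi(\theta')$, which gives (16).

If $|\theta|\le1/(2D)$, then $D\alpha$ is within $3/4<\alpha$ of the common difference, so $\theta'=\theta$. In the window, $e_i=\beta+b_i\theta$ has magnitude below $1/16$, and every cutoff equals $1$. This proves (15).

**Step 3: a continuous distribution.** Take $J$ centers: the $\bar x_i$, the $b_i$, and two *guards* at $r$ and $K-K/(4D)$. For the given $s$, put

$$\mu_0(x)=\sum_{\text{centers }\bar x}\rho\Big(x-\bar x-\frac s{10J}\Big),\qquad f=g+\sum_{i=0}^rf_i,\qquad\mu=\mu_0+f''.$$

Each summand of $f$ has its own spline, which is at least $10c$ on the summand's support. Hence $0.9\mu_0\le\mu\le1.1\mu_0$.

Let $\Lambda=\int\mathrm{dist}(x,\beta+\alpha\mathcal C)^2\mu(x)\,dx$, and put $\Lambda_0=c_0+2\int f=J/12+\mathcal O(1)$. By (11),

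$$\Lambda\ge\int\psi\mu=\int\psi\mu_0+2\int f-2\alpha W-G .$$

Equality holds in the window, because there the levels span the support of $\mu$. We distinguish four ranges.

* If $|\theta|\le1/(2D)$, then (12), (13) and (15) give $\Lambda\ge\Lambda_0-G-\mathcal O(JD^{-r})$. In the window, $\Lambda=\Lambda_0-G+\mathcal O(JD^{-r})$.
* If $1/(2D)<\theta\le1/2$, then $G\le9R/D^2$. Step 1 and (16) give
$$\Lambda-\Lambda_0\ge\theta c_0-\frac{\alpha J}{12rD}-G\ge\frac J{48D}-\frac J{8rD}-\frac{9R}{D^2}\ge0 .$$
* If $\alpha>3/2$, then $\Lambda\ge0.9J/8\ge\Lambda_0$.
* If $\alpha<1-1/(2D)$, the levels span less than $K-K/(2D)$. The spline of one guard is then at distance at least $K/(8D)-r$ from all levels. So $\Lambda\ge0.9(D^2/8-r)^2\ge\Lambda_0$.

**Step 4: unweighted datapoints.** Each $g_i''$ and $f_i''$ integrates to zero, so every component of the support of $\mu$ has integer mass. Cut the components into intervals $I_i$ of mass $1/H$, and let $w_i$ be the centroid of $I_i$. Put

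$$V=\sum_i\int_{I_i}(x-w_i)^2\mu(x)\,dx,\qquad L_s=\Lambda_0-V .$$

If $\hat w_i$ is the level nearest to $w_i$, then

$$\mathrm{Loss}_s/H+V=\sum_i\int_{I_i}(x-\hat w_i)^2\mu(x)\,dx\ge\Lambda. \tag{17}$$

This proves part 1.

For part 2, fix $(\alpha,\beta)$ in the window and let $\xi=1/(50J)$. The supports of the splines have $2J$ endpoints. The shifts $s/(10J)$ are more than $4\xi$ apart and span only $1/5$. So each endpoint comes within $2\xi$ of $\Gamma$ for at most one $s$, and we can choose an $s$ for which none does.

Only intervals containing a threshold contribute to the gap in (17). Near either end of its support, $\rho$ equals $t^{r-1}/(r-1)!$ at distance $t\le1$ from that end. By unimodality, $\mu=\Omega(J^{1-r})$ within distance $\xi$ of every threshold in its support.

Since $H\ge R^{2r}$, an interval $I_i$ containing such a threshold lies in this neighborhood and has length $\mathcal O(J^{r-1}/H)$. It contributes at most $2\alpha|I_i|/H$ to the gap. There are $\mathcal O(J)$ such intervals, so the gap is $\mathcal O(J^r/H^2)$. □

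### 5.2. Encoding a polynomial

We create two *anchors*, which the thresholds must pass through to collect a large reward. The number of steps between the anchors encodes one group of variables, and the exact positions within the anchors encode two more. Rewards between the anchors evaluate the monomials.

Let $F$ be an instance of POLYSAT with $n$ large. Set

$$n_0=\frac n{1+d\gamma},\qquad\ell=\lceil\log^3n\rceil,\qquad m=\lceil n_0/\ell\rceil,\qquad m'=\lceil\gamma m\rceil,\qquad X=n^32^\ell .$$

Form blocks of $\ell$ variables, with $m$ blocks in group 0 and $m'$ blocks in each of groups 1 and 2. Put the variables of $F$ in groups $0,\dots,d$, and fill the other places with dummies.

**Primes.** The prime number theorem, in the form $\pi(x)=\mathrm{li}(x)+\mathcal O(xe^{-c'\sqrt{\ln x}})$, gives more than $n2^\ell$ primes in $[X,X+X/n]$. Assign distinct such primes as follows: one to each of the $2^\ell$ settings of each block in group 0, and one to each block in groups 1 and 2. A product of $j=o(n)$ of these primes lies in $[X^j,2X^j]$.

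A setting of group 0 is encoded by the product $q$ of its $m$ primes. For $e=1,2$, an integer $y_e$ encodes a setting of group $e$: the block with prime $p$ receives the lowest $\ell$ bits of $y_e\bmod p$. By the Chinese remainder theorem, every setting has an encoding below $2X^{m'}$. Put

$$Y=6X^{m'},\qquad P_*=2X^{2k+1},\qquad\sigma=\frac1{100P_*Y},\qquad\omega=\frac\sigma{4P_*}.$$

**Checks.** A *check* consists of $2k+1$ blocks of group 0 and $k$ blocks of each other group. There are $T=\binom m{2k+1}\binom{m'}k^2$ checks. Assign each monomial to one check containing its variables, so that $F=\sum_CF_C$.

Consider a check $C$ together with a setting of its blocks in group 0. Let $P$ be the product of the $2k+1$ corresponding primes. Let $P_1,P_2$ be the products of the check's primes in groups 1 and 2. Choose $a$ with

$$0<a<P,\qquad\gcd(a,P)=1,\qquad a\equiv0\pmod{P_1},\qquad a\equiv P\pmod{P_2}.$$

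Such an $a$ exists. The $2k+2$ smallest positive solutions of the congruences are at most $(2k+2)P_1P_2<P$, and each prime factor of $P$ divides at most one of them.

The integer $y=(P-a)y_1+ay_2$ is congruent to $Py_1$ modulo $P_1$ and to $Py_2$ modulo $P_2$. So $P$ and the residue $P^{-1}y\bmod P_1P_2$ determine all variables of the check. For any integer $y$, write $F_C(P,y)$ for the value of $F_C$ decoded in this way.

**Targets.** A *target* is a small cluster of valued points, called *marks*. There is one target for each pair $(C,P)$, and there are two anchors, giving $R=2+T2^{\ell(2k+1)}$ targets. Let $B$ be one plus the sum of the absolute coefficients of $F$, and put

$$V_0=3TB,\qquad V_1=2RV_0,\qquad S^*=2V_1+TV_0 .$$

For an integer $Q\in[X^m,2X^m]$, the targets are as follows, with $y$ ranging over integers.

| Target | Marks | Value |
|---|---|---|
| First anchor | $Q/2+\sigma y$, for $0\le y<Y$ | $V_1$ |
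| Second anchor | $3Q/2+\sigma y$, for $0\le y<Y$ | $V_1$ |
| $(C,P)$ | $Q/2+(aQ+\sigma y)/P$, for $0\le y<PY$ | $V_0+F_C(P,y)$ |

Each target has diameter at most $\sigma Y$, and its marks are at least $4\omega$ apart. Let $\phi(x)=(1-x^2)_+^3$, for which $|\phi''|\le6$, and let $\kappa=c\omega^2/(6V_1)$. For the $i$-th target define

$$g_i(x)=\kappa\sum_{\text{marks }x'}\mathrm{value}(x')\,\phi\Big(\frac{x-x'}\omega\Big).$$

Then $|g_i''|\le c$ and $0\le g_i\le\omega^2$. With $g=\sum_ig_i$, define the score $S(\alpha,\beta)=\kappa^{-1}\sum_{x\in\Gamma}g(x)$.

**Lemma 5.2.** *If $F<0$ on $\{0,1\}^n$, then $S\le S^*-1$ for all $Q$, all $\beta$ and all $\alpha\ge1/2$. Otherwise there is $q\in[X^m,2X^m]$ such that, for every $Q$, some $(\alpha,\beta)$ has $S\ge S^*$, $|q\alpha-Q|\le1$ and $|\beta|\le1/40$. If $d=1$, we can take $\beta=0$.*

*Proof.* Say a mark is *touched* if a threshold lies within $\omega$ of it. For $\alpha\ge1/2$, each target has at most one touched mark and contributes at most that mark's value. If an anchor is untouched, then $S\le V_1+2RV_0\le S^*-1$.

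Suppose instead that thresholds $x_1,x_2$ touch the anchors at indices $y_1,y_2$. Then $x_2-x_1=q\alpha$ for a positive integer $q\le2(Q+1)<X^{m+1}$. For a target $(C,P)$, consider the point

$$x=(1-a/P)\,x_1+(a/P)\,x_2=x_1+(aq/P)\,\alpha .$$

It is within $\omega$ of the mark with index $(P-a)y_1+ay_2$.

If $P\mid q$, then $x$ is a threshold and touches this mark. If $P\nmid q$, then $x$ is at distance at least $\alpha/P\ge1/(2P_*)$ from $\Gamma$, because $\gcd(a,P)=1$. This exceeds $2\omega+\sigma Y$, so the target is untouched.

At most $m$ of our primes divide $q$. Hence at most $T$ pairs $(C,P)$ have $P\mid q$. Equality requires exactly $m$ primes of group 0, no two from the same block, because $2\le2k+1\le m$.

With fewer than $T$ pairs, $S\le2V_1+(T-1)(V_0+B)\le S^*-1$. With exactly $T$ pairs, the triple $(q,y_1,y_2)$ determines a full assignment $\mathbf x$, and every check occurs once. Then $S\le S^*+F(\mathbf x)$. This proves the first claim.

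Now let $(q,y_1,y_2)$ encode an assignment $\mathbf x$ with $F(\mathbf x)\ge0$. If $d=1$, group 2 consists of dummies, and we take $y_2=3y_1<Y$. Let $x_1,x_2$ be the corresponding anchor marks, and set

$$\alpha=\frac{x_2-x_1}q,\qquad\beta=\frac{3x_1-x_2}2=\frac{\sigma(3y_1-y_2)}2 .$$

Since $q$ is odd, both $x_1=\beta+q\alpha/2$ and $x_2$ are thresholds. All the marks identified above are now hit exactly, so $S=S^*+F(\mathbf x)$. The bounds on $\alpha$ and $\beta$ follow from $\sigma Y\le1/100$. □

### 5.3. Proof of Theorem 2

Fix a small $\nu$ with $0<\nu\le\min(\gamma,1)/4$, and fix $r\ge2\gamma/\nu$ as in sec. 5.1. Put

$$K=2^{\lceil(1+\nu)n_0\rceil},\qquad D=\lceil K^\nu\rceil,\qquad H=\lfloor K^\gamma/J\rfloor .$$

Both $k\ell$ and $m\log n$ are $o(n)$. Therefore

$$R,\ S^*,\ P_*=2^{o(n)},\qquad X^m=2^{n_0+o(n)},\qquad\omega=2^{-\gamma n_0-o(n)},\qquad\kappa=2^{-2\gamma n_0-o(n)} .$$

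For large $n$, all hypotheses of Lemma 5.1 hold. Its datasets have $N=JH\le K^\gamma$ points, and $\tau\le2^{o(n)}K^{-2\gamma}=o(\kappa)$.

Choose $\mathcal O(D)$ integers $Q$ so that every point of $[X^m,2X^m]$ is within $\eta X^m/2$ of one of them. For each $Q$, build the $2J+1$ datasets. We have $G=2\alpha\kappa S$ and $S^*/D=o(1)$, so the two lemmas give the following alternatives.

* If $F<0$ everywhere, every dataset has $\mathrm{OPT}/H\ge L_s-2\kappa S^*+2\kappa-o(\kappa)$.
* Otherwise, the value of $Q$ nearest to $q$ gives parameters in the window. Some dataset then has $\mathrm{OPT}/H\le L_s-2\kappa S^*+o(\kappa)$.

The data lie in $[0,K-1]$, so $\mathrm{OPT}\le N$ and $\|\mathbf w\|^2/K^2\le N$. After division by $H$, the error allowed by (2) is at most $2JK^{-2\gamma}=o(\kappa)$. We can thus decide POLYSAT by comparing each returned loss with $H(L_s-2\kappa S^*+\kappa)$.

**Precision and runtime.** The density $\mu$ is piecewise polynomial with rational coefficients. The antiderivatives of $f''$ and $xf''$ are $f'$ and $xf'-f$. So the mass and first moment of an interval can be evaluated in $2^{o(n)}$ time, by inspecting one mark per target at each endpoint.

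Bisection then gives all centroids to any precision $K^{-\mathcal O(1)}$ in time $K^\gamma2^{o(n)}$. The same holds for $L_s$, since $V=\int x^2\mu-\sum_iw_i^2/H$ and there are at most $K^\gamma$ marks.

Moving each datapoint by at most $t$ changes $\sqrt{\mathrm{Loss}}$ by at most $t\sqrt N$. Rounding to $\mathcal O(\log K)$ bits therefore changes $\mathrm{OPT}/H$ by $o(\kappa)$. Rescaling makes the data integers and preserves (2).

There are $\mathcal O(DJ)$ datasets. We run the assumed algorithm $\mathcal O(n)$ times on each and keep the best solution. The total time is

$$2^{o(n)}K^{1+d\gamma-\delta+\nu}=2^{(1+\nu)\left(1-\frac{\delta-\nu}{1+d\gamma}\right)n+o(n)} .$$

Taking $\nu$ small enough proves the theorem. □

### 5.4. Proof of Theorem 3

Alice and Bob hold subsets of $\{0,\dots,Y-1\}$. Deciding whether the subsets intersect takes $\Omega(Y)$ bits of randomized communication [17].

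Let $\nu=\min(\gamma,1)/4$, let $R$ be a large constant, and define $r,D,H$ from $K$ as above. Put $Y=\lfloor c_1K^\gamma\rfloor$ for a small constant $c_1$. Set $\sigma=1/(100Y)$, $\omega=\sigma/4$ and $\kappa=c\omega^2/6$. Let $Q$ be an odd integer nearest to $K/4$.

Build $g_1$ from marks of value $1$ at $Q/2+\sigma y$, for $y$ in Alice's set. Build $g_2$ from marks of value $1$ at $3(Q/2+\sigma y)$, for $y$ in Bob's set. The other $g_i$ are zero, with center $r$.

When $\beta=0$, three times a threshold is again a threshold. For $\alpha\ge1/2$, both targets can therefore be touched only at the same index $y$. Conversely, for a common index $y$, the scale $\alpha=1+2\sigma y/Q$ lies in the window and hits both marks exactly.

So the largest value of $G$ relevant to Lemma 5.1 is at most $(2+o(1))\kappa$ for disjoint sets, and at least $4\kappa$ otherwise. Both $\tau$ and the allowed error divided by $H$ are $\mathcal O(K^{-2\gamma})$. They are below $\kappa/10$ when $c_1$ is small.

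The splines of the two targets are disjoint from each other and from all other splines. Alice can thus generate the datapoints of her component, and Bob the rest. They simulate the algorithm a constant number of times on each of the $2J+1$ datasets, exchanging $\mathcal O(pS)$ bits. A further $K^{o(1)}$ bits suffice to evaluate the losses and $L_s$ to the required precision. Hence $pS=\Omega(K^\gamma)$. □

## 6. Conclusion

We have shown that a uniform quantizer with $d\in\{1,2\}$ free parameters can be fitted to accuracy (2) in time $\tilde{\mathcal O}(N+K\min\{N,\epsilon^{-1/2}\}^d)$, with randomization for approximate zero points. If POLYSAT requires essentially exhaustive search, the second term has the optimal exponent whenever the parameters are polynomially related. Under that assumption, exactness forces the product $NK$, while any fixed tolerance reduces the cost to nearly $N+K$.

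The time lower bound is conditional. It concerns worst-case data and growing bit width, and makes no claim about a single fixed format. For purely multiplicative error, a factor $\epsilon^{-1/2}$ remains between our upper and lower bounds. This gap matters only when the optimal loss is far below $\|\mathbf w\|^2/K^2$.
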